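# Hard Deadlines Are No Harder than Soft Ones for Multi-Vehicle Deadline TSP in Quasi-Polytime

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *deadline TSP*, a vehicle earns the reward of a node by reaching it no later than its deadline. We ask whether meeting deadlines exactly makes the problem harder to approximate than meeting them with a slightly faster vehicle. We show that it does not, for the multi-vehicle problem and randomized quasi-polynomial time.

Fix a class of possibly asymmetric metrics that is closed under taking submetrics, and let $N$ be the input length. Suppose that, for a constant $\alpha$, $k$-vehicle deadline TSP has an $\alpha$-approximation that uses speed $1+\eta$ and runs in time $N^{\mathrm{poly}(k,1/\eta,\log N)}$. We prove that for every fixed $\epsilon>0$ it then has a randomized $(\alpha+\epsilon)$-approximation that *violates no deadline* and runs in time $N^{\mathrm{poly}(k,\log N)}$.

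This makes rounding and metric embeddings available for hard deadlines. We obtain an approximation scheme for planar, minor-free and doubling metrics, a $2.55$-approximation for symmetric metrics, and an $O(1)$-approximation for asymmetric metrics. All of them run in randomized quasi-polynomial time for polylogarithmically many vehicles and arbitrarily large distances. The previous constant for symmetric deadline TSP was $7.63+\epsilon$, and required quasi-polynomially bounded distances to run in quasi-polynomial time.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Deadline TSP, Orienteering, Resource augmentation, Approximation schemes, Metric embeddings

## 1 Introduction

Many techniques for vehicle routing perturb distances slightly: one rounds edge lengths, moves nodes to a net, or embeds the metric into a simpler one. This is harmless when the objective is the length of a route. It can be fatal when length is a constraint.

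*Deadline TSP* is the basic example. We are given a metric $(V,c)$, a root $r$, and a reward $\pi_v$ and deadline $D_v$ for each node. The goal is a walk from $r$ that maximizes the reward of the nodes reached on time. In the *$k$-vehicle* version, each vehicle has its own start and end nodes and its own start and end times. Perturbing distances naturally leads to *soft* algorithms, whose vehicles travel at speed $1+\eta$ but are compared with the optimum at speed 1.

The obvious ways of removing the extra speed fail. We cannot slow the instance down beforehand: if the nodes lie along a ray from $r$ and $D_v=c_{rv}$, any slowdown loses all of them. Nor can we repair the output: if $n$ nodes have deadline 1, distance 1 from $r$, and mutual distance $\eta/n$, a fast vehicle serves them all while a real one serves only one. Friggstad and Swamy [13] identify the exactness of deadlines as the reason why geometric bucketing fails, and their way around it loses a constant factor. This suggests the following question.

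*Are hard deadlines intrinsically harder to approximate than soft ones?*

**Our results.** We show that in randomized quasi-polynomial time they are not, once several vehicles are allowed. Our main result (Theorem 3.1) is a black-box reduction to a soft orienteering problem that loses an arbitrarily small fraction of the reward. It works in asymmetric metrics, and it only passes *submetrics of the input* to the black box. Hence the hard and soft versions of multi-vehicle deadline TSP have the same approximability on every class of metrics closed under submetrics (Corollary 3.2). Even for one vehicle, the soft algorithm must handle polylogarithmically many vehicles and $\eta=1/\mathrm{polylog}\,n$.

We derive three consequences. Each holds in randomized quasi-polynomial time, for polylogarithmically many vehicles and arbitrary distances.

- There is a $(1+\epsilon)$-approximation in undirected graphs excluding a fixed minor and in metrics of fixed doubling dimension (Theorem 4.2). We know of no earlier scheme for deadline TSP in planar graphs. The schemes of Ren and Salavatipour [15] for doubling metrics and bounded treewidth have $\log\Delta$ in the exponent, where $\Delta$ is the largest integer distance.
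- There is a $2.55$-approximation in symmetric metrics (Theorem 4.1). Friggstad and Swamy [13] obtain $7.63+\epsilon$ for one vehicle in time $n^{O(\log n\Delta)}$.
- There is an $O(1)$-approximation in asymmetric metrics (Theorem 4.1). Combining [13] and [18] gives a constant factor, but again with $\log\Delta$ in the exponent.

The single-vehicle results extend to rewards that decrease with time (Section 4.3). Our exponent is $(k\log n/\epsilon)^{O(1/\epsilon)}$, so the algorithm of [13] is much faster when $\Delta$ is small. We make no claim about polynomial time.

**Our techniques.** We delete an $\epsilon$-fraction of the nodes at random, so that the rest form a hierarchy of well-separated clusters. We also shortcut a light part of the optimum. Afterwards, every prefix of a route consists of polylogarithmically many paths, each of which is a shortest path up to the time saved so far.

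A nearly shortest path cannot spend long in a small cluster. So if the routes do spend long in a cluster, they have already saved enough time to afford a soft algorithm there. If they do not, they enter its subclusters only a few times, and a dynamic program can record these entries without perturbing any distance.

The difficulty is that a cluster may be crossed early, with no time to spare, and again later with plenty. Both visits compete for the same nodes. We divide the nodes between them by a deadline threshold, and let the later visit retrace the earlier ones. The main step is to show that all this retracing is affordable at once.

**Related work.** Bansal et al. [2] gave a polytime $O(\log n)$-approximation for deadline TSP, and a soft $O(\log(1/\eta))$-approximation. The best polytime ratio we know of is $O(\sqrt{\log n/\log\log n})$, due to Zhao and Xiao [18]. Farbstein and Levin [10] gave a soft scheme for trees, and Frederickson and Wittman [12] studied speedup for time windows. Point-to-point orienteering has a $(2+\epsilon)$-approximation in symmetric metrics [7] and an $O(1)$-approximation in asymmetric metrics [18].

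Several of our ingredients come from earlier work.

- Regret, or excess, goes back to Blum et al. [5]. Shortcutting it to pay for later lateness is the central idea of [13].
- Discarding the most wasteful of several equally valuable segments is due to Chen and Har-Peled [8], and was applied to deadlines in [15]. Those papers then use geometry to make their errors proportional to regret. Our reduction tolerates errors proportional to length.
- Our hierarchy is a directed form of the metric Ramsey theorem [3, 14], built by ball growing as in [4].
- Sitters [16] uses widely spaced scales to make repeating an early part of a route cheap.
- The form of our dynamic program follows [1, 17].

## 2 Preliminaries and notation

Distances $c_{uv}$ are nonnegative integers that satisfy the triangle inequality and $c_{vv}=0$. They need not be symmetric. Rewards, deadlines and times are nonnegative rationals. Let $n=|V|\ge2$, let $\Delta=\max\{2,\max_{u,v} c_{uv}\}$, and let $N$ be the input length. Logarithms are base 2. For randomized algorithms, feasibility always holds and rewards are bounded in expectation.

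A *leg* is a tuple $(u,s,w,t)$ of two nodes and two times with $s+c_{uw}\le t$. A *route* for it is a $u$-$w$ walk of length at most $t-s$, started at time $s$. The route *serves* $v$ if it visits $v$ by time $D_v$. In *$k$-vehicle deadline TSP* we are given $k$ legs, and choose a route for each to maximize the reward of the nodes served by at least one route. Deadline TSP is the case of the single leg $(r,0,r,n\Delta)$.

**Regret.** The regret of a $u$-$w$ path $Q$ is $c(Q)-c_{uw}$. The triangle inequality gives two facts.

- **(R1)** Passing to a subsequence of the nodes of a path does not increase its regret.
- **(R2)** The regrets of edge-disjoint subpaths sum to at most the regret of the path.

**Multi-leg orienteering.** An instance consists of a metric, rewards, and $h$ tuples $(u_i,w_i,L_i,U_i)$. Here $L_i\ge c_{u_iw_i}$, and the sets $U_i\subseteq V$ form a chain under inclusion. We seek $u_i$-$w_i$ walks $Q_i$ with $c(Q_i)\le L_i$ that maximize $\pi\big(\bigcup_i(Q_i\cap U_i)\big)$. The case $h=1$ is *point-to-point (P2P) orienteering*.

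An instance also comes with a *scale* $\Lambda>0$ that bounds all distances and all $L_i$. An *$(\alpha,\eta)$-approximation* returns walks with
$$c(Q_i)\le L_i+\eta\Lambda$$
whose reward is at least $1/\alpha$ times the optimum for the original bounds. Exceeding each bound by a factor of $1+\eta$ is in particular allowed.

## 3 Reducing hard deadlines to soft length bounds

▶ **Theorem 3.1.** *Let $0<\epsilon\le1/4$ and $\alpha\ge1$. There is an integer $p=(k\log n/\epsilon)^{O(1/\epsilon)}$ with the following property. Given an instance of $k$-vehicle deadline TSP, let $\mathcal A$ be an $(\alpha,1/p)$-approximation for multi-leg orienteering with at most $p$ legs on its submetrics. Then Algorithm 1 returns a feasible solution of expected reward at least $(1-3\epsilon)\,\mathsf{opt}/\alpha$, using $N^{O(p^2)}$ time and calls to $\mathcal A$.*

▶ **Corollary 3.2.** *Fix a constant $\alpha\ge1$ and a class of metrics closed under submetrics. Suppose that on this class, $k$-vehicle deadline TSP has an $\alpha$-approximation with speed $1+\eta$ that runs in time $N^{\mathrm{poly}(k,1/\eta,\log N)}$. Then for every fixed $\epsilon>0$, it has a randomized $(\alpha+\epsilon)$-approximation with speed 1 that runs in time $N^{\mathrm{poly}(k,\log N)}$.*

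**Proof.** Order a multi-leg instance so that $U_1\supseteq\dots\supseteq U_h$. Give vehicle $i$ the leg $(u_i,3i\Lambda,w_i,3i\Lambda+L_i)$. Set $D_v=(3i+1)\Lambda$ for the largest $i$ with $v\in U_i$, and $D_v=0$ if there is none. At either speed, vehicle $i$ serves exactly the nodes of $U_i$ that it visits. So the assumed algorithm gives an $(\alpha,\eta)$-approximation, and Theorem 3.1 applies. ◀

The converse is trivial, since a solution at speed 1 is also a solution at speed $1+\eta$.

**Overview and intuition.** The algorithm is a dynamic program over the following hierarchy, whose construction is deferred to the end of the section.

▶ **Lemma 3.3.** *There is an integer $\beta=O(\epsilon^{-1}\log n\log(n/\epsilon))$, with $\beta\ge4$, for which the following can be computed in randomized polynomial time: a set $V_0\subseteq V$ with $\Pr[v\in V_0]\ge1-\epsilon$ for every $v$, and a rooted tree of* clusters. *Each cluster $B$ is a nonempty node set with a label $\Lambda_B$ that is a power of 2, and the following hold.*

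1. *The root is $V_0$ and has label at least $n\Delta$. A non-leaf $B$ is partitioned by its one or two children, whose labels are $\Lambda_B$ or $\Lambda_B/2$.*
2. *Distances within $B$ are at most $\Lambda_B$, and are 0 if $B$ is a leaf.*
3. *If $B$ has two children, they can be named $B',B''$ so that $c_{uv}\ge\Lambda_B/\beta$ for all $u\in B'$ and $v\in B''$.*

We regard different tree vertices as different clusters, even when their node sets coincide.

Each cluster receives a few legs and chooses a deadline threshold. It uses $\mathcal A$ on some portions of its legs to serve the nodes whose deadlines are at or above the threshold. The other nodes, and other portions of the legs, go to its children. Thus each node is the responsibility of exactly one cluster, and the factor $\alpha$ is paid only once.

We use the parameters
$$\lambda=\lceil\log n\rceil,\quad q=\lceil1/\epsilon\rceil,\quad M=k(2q\lambda^2+1),\quad K=20\beta M,\quad R=K^q,$$
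$$C=4MR,\qquad p_0=M+\beta C\lceil\log(6\beta nR)\rceil,\qquad p=9p_0,\qquad \eta=1/p.$$
Let the input legs be $(u_i,s_i,w_i,t_i)$. The set $\mathcal T$ of *candidate times* consists of the $t_i$ and all numbers
$$s_i+\sigma+aK^b/n^2,$$
where $\sigma$ is a sum of at most $2M$ distances, and $a,b$ are integers with $0\le a\le2MRn^2$ and $-q\le b\le\log(n\Delta)$.

A *threshold* is a deadline or $\infty$. A *task* $(B,\tau,\mathcal L)$ consists of a cluster, a threshold, and a list of at most $p$ legs with times in $\mathcal T$. A solution to the task has a route for each leg. Its *value* is the reward of the served nodes in $\{v\in B:D_v<\tau\}$. To *subdivide* a leg is to replace it by a chain of legs with the same overall start and end, each beginning where and when the previous one ends.

---

**Algorithm 1** $k$-vehicle deadline TSP

**H1** Compute the hierarchy of Lemma 3.3.

**H2** Process the tasks $(B,\tau,\mathcal L)$ from the leaves upward. Try every threshold $\tau'\le\tau$ and every subdivision of $\mathcal L$ into at most $7p$ legs with times in $\mathcal T$. From these legs, try every choice of disjoint lists of at most $p$ legs each: a list $\mathcal L_{B'}$ for each child $B'$, and a list of *own legs* with both end-nodes in $B$.

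- **H2.1** Route each $\mathcal L_{B'}$ by the solution stored for $(B',\tau',\mathcal L_{B'})$.
- **H2.2** If $B$ is a leaf, route each own leg through all of $B$. Otherwise, give each own leg $(u,s,w,t)$ the bound $L=\min\{\Lambda_B,\ t-s-\eta\Lambda_B\}$ and the set $U=\{v\in B:\max\{\tau',t\}\le D_v<\tau\}$. Reject the choice if some $L<c_{uw}$. Route the own legs by calling $\mathcal A$ on the submetric $B$ with scale $\Lambda_B$.
- **H2.3** Route every remaining leg by its direct edge, and concatenate the routes along each chain.

Store the solution of largest value found for the task.

**H3** Return the solution stored for the root, threshold $\infty$, and the input legs.

---

**Analysis.** Every route used has length at most the duration of its leg. So each concatenation is feasible and makes no visit later than planned. The number of tasks and choices is at most $(Np|\mathcal T|)^{O(p)}=N^{O(p^2)}$. It remains to exhibit good choices.

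Fix the hierarchy and an optimal solution, and assign each served node to one vehicle that serves it. Let $P_i^*$ be the sequence of nodes of $V_0$ assigned to vehicle $i$, in order of service. Let $T^*(x)$ be the time at which $x\in P^*_i$ is reached if the vehicle leaves $u_i$ at time $s_i$ and follows $P^*_i$. Then
$$T^*(x)\le D_x\qquad\text{and}\qquad T^*(x)+c_{xw_i}\le t_i. \tag{1}$$
The total reward $\Pi$ of these sequences has expectation at least $(1-\epsilon)\mathsf{opt}$.

We first trade a little reward for spare time.

▶ **Lemma 3.4.** *There are subsequences $P_i$ of the $P_i^*$, of total reward at least $(1-\epsilon)^2\Pi$, with the following structure. Call their nodes* clients, *and let $T(x)$ be the time at which $x$ is reached along $P_i$. There are numbers $y_j=y_0R^j$, and integer* levels *$\ell(x)\ge0$ that are nondecreasing along each $P_i$, such that:*

**(a)** *For every $j$, the clients of level at most $j$ can be partitioned into at most $M$ subpaths of the $P_i$, called* $j$-blocks, *each of regret at most $y_j$. The 0-blocks have regret 0.*

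**(b)** *If $\ell(x)=j\ge1$, then $T(x)+Ky_{j-1}\le T^*(x)$. Moreover, $y_{j-1}=K^b$ for an integer $b$ with $-q\le b\le\log(n\Delta)$.*

**Proof.** Consider every dyadic interval $I$ of $P^*_i$, that is, every set of positions $\{a2^l+1,\dots,(a+1)2^l\}$ on the path with $0\le l<\lambda$. Cut $I$ greedily into minimal groups of reward more than $\pi(I)/(q\lambda)$, plus a remainder. Then detach the last node of each group. This gives at most $2q\lambda$ parts, each of which is a single node or has reward at most $\pi(I)/(q\lambda)$.

In every $I$, select a part of maximum regret. Delete the internal nodes of all selected parts. A node lies in at most $\lambda$ intervals, so we lose at most an $\epsilon$-fraction of the reward.

For a surviving node $x$, let $S(x)$ be the amount by which it is now reached earlier. This is an integer in $[0,n\Delta]$, and it is nondecreasing along the path. If $I$ lies before $x$, then every part of $I$ has regret at most $S(x)$. Indeed, shortcutting the selected part of $I$ alone saves its regret, and further deletions cannot delay $x$. The nodes before $x$ are a disjoint union of at most $\lambda$ dyadic intervals. Hence the prefix ending at $x$ splits into at most $2q\lambda^2+1$ subpaths of regret at most $S(x)$. By (R1), this remains true after any deletions.

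Choose $b_0\in\{0,\dots,q-1\}$ to minimize the reward of the survivors with $S(x)\ge1$ and $\lfloor\log_KS(x)\rfloor\equiv b_0\pmod q$. Delete these nodes, again losing at most an $\epsilon$-fraction, and keep the values $S(x)$ unchanged.

Set $y_j=K^{b_0+(j-1)q}$, so that $y_0<1$. Let $\ell(x)=0$ if $S(x)=0$, and otherwise let $\ell(x)$ be the $j$ with $y_{j-1}\le S(x)<y_j$. In the latter case the last deletion ensures $S(x)\ge Ky_{j-1}$, which gives (b). For (a), use the partition of the prefix ending at the last client of level at most $j$ on each path. ◀

Fix the $j$-blocks for every $j$. For a family $\mathcal B$ of disjoint clusters, write $\Lambda(\mathcal B)=\sum_{B\in\mathcal B}\Lambda_B$. Let $F(\mathcal B,j)$ be the set of edges that lie on a subpath of a $j$-block with both ends in the same member of $\mathcal B$. Let $\mathrm{len}(B,j)$ be the total length of the edges of the $P_i$ that join two clients in $B$ of level at most $j$.

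▶ **Lemma 3.5.** *We have*
$$c(F(\mathcal B,j))\le M\big(2y_j+\Lambda(\mathcal B)\big)\qquad\text{and}\qquad\sum_{B\in\mathcal B}\mathrm{len}(B,j)\le2M\big(y_j+\Lambda(\mathcal B)\big).$$
*For $j=0$, both bounds hold with $y_0$ replaced by 0.*

**Proof.** In one block, take for each $B\in\mathcal B$ the subpath from the first to the last client in $B$. Its length is at most its regret plus $\Lambda_B$. Keep a minimal subfamily covering the same edges, and sort it by starting point. The odd-numbered subpaths are edge-disjoint, as are the even-numbered ones. By (R2), their regrets total at most twice that of the block. Summing over the blocks gives the first bound.

An edge counted in $\mathrm{len}(B,j)$ either lies in $F(\mathcal B,j)$ or joins two blocks. There are at most $M$ edges of the latter kind, each of length at most $\Lambda_B$. ◀

We now decide where $\mathcal A$ is used. A non-leaf cluster $B$ is

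- *$j$-dense* if $\mathrm{len}(B,j)>C\Lambda_B$;
- *$j$-tiny* if $j\ge1$, $B$ contains a client of level $j$, and $n\Lambda_B\le y_{j-1}$.

Let $j(B)$ be the least $j$ for which either holds, or $\infty$ if there is none. By Lemma 3.5, no cluster is 0-dense, so $j(B)\ge1$. For a leaf, set $j(B)=0$.

Let $J(B)$ be the minimum of $j(A)$ over the proper ancestors $A$ of $B$, with $J=\infty$ at the root. Call $B$ *marked* if $j(B)<J(B)$. Let $\mathcal S_j$ be the family of marked clusters with $j(B)=j$. No member of $\mathcal S_j$ is an ancestor of another, so they are disjoint.

For $j\ge1$, let $\mathcal D_j$ consist of the $j$-dense members of $\mathcal S_j$. Lemma 3.5 gives $C\Lambda(\mathcal D_j)\le2M(y_j+\Lambda(\mathcal D_j))$. The other members are $j$-tiny, and there are at most $n$ of them. Since $C-2M\ge2MR$, we obtain
$$\Lambda(\mathcal D_j)\le y_{j-1}\qquad\text{and}\qquad\Lambda(\mathcal S_j)\le2y_{j-1}. \tag{2}$$

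A client $x$ is *handled* by the highest cluster $B\ni x$ with $j(B)\le\ell(x)$. This cluster is marked. The clients handled by $B$ or by its descendants are exactly
$$P(B)=\{\text{clients }x\in B:\ \ell(x)<J(B)\}.$$
A *run* of $B$ is a maximal subpath of some $P_i$ contained in $P(B)$. The clients that $B$ handles itself form a possibly empty suffix of each run.

An *excursion* from $B$ is a subpath of some $P_i$ that has both ends in $B$ and at least one internal node, with all internal nodes outside $B$.

▷ **Claim 3.6.** Every excursion from $B$ has an edge $e$ such that the lowest cluster $A_e$ containing both ends of $e$ is a proper ancestor of $B$, and $c_e\ge\Lambda_{A_e}/\beta$.

**Proof.** The lowest cluster containing the whole excursion is a proper ancestor of $B$ with two children. The excursion starts and ends in one child and visits the other, so it crosses between them in both directions. Apply part 3 of Lemma 3.3. ◁

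▶ **Lemma 3.7.** *Every cluster $B$ has at most $p_0$ runs, of total length at most $2C\Lambda_B$.*

**Proof.** The root has at most $k$ runs, of total length at most $n\Delta$. So suppose that $B$ is not the root and that $P(B)\neq\emptyset$. Let $j$ be the largest level in $P(B)$. As $j<J(B)$, no proper ancestor of $B$ is $j$-dense or $j$-tiny. The parent has label at most $2\Lambda_B$. Since it is not $j$-dense, the length bound follows. Since it is not $j$-tiny, every $j$-block has regret at most $2nR\Lambda_B$.

If two consecutive runs start in the same $j$-block, the excursion between them lies in that block. So the number of runs is at most $M$ plus the number of excursions inside $j$-blocks. By (R1), each such excursion has length at most $2nR\Lambda_B+\Lambda_B$. Its edge $e$ from Claim 3.6 therefore satisfies
$$\Lambda_B\le\Lambda_{A_e}\le3\beta nR\Lambda_B.$$
This leaves at most $\log(6\beta nR)$ values for $\Lambda_{A_e}$.

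Fix one such value $\Lambda$. The corresponding edges are distinct and have length at least $\Lambda/\beta$. They all lie in the highest proper ancestor of $B$ with label $\Lambda$. That ancestor is not $j$-dense, so there are at most $\beta C$ of them. ◀

A marked non-leaf $B$ contains a client of level exactly $j(B)$, by the definition of tiny or by the minimality of $j(B)$. So it handles some client. Let its *anchor* $a_B$ be the client it handles with the smallest $T^*$. Its *detour* $Z_B$ is the closed walk from $a_B$ through all clients in $B$ of level less than $j(B)$, taken path by path in their order on the $P_i$.

▶ **Lemma 3.8.** *For every $j\ge1$, we have $\sum_{B\in\mathcal S_j}c(Z_B)\le5\beta My_{j-1}$.*

**Proof.** A $j$-tiny cluster has $c(Z_B)\le|B|\Lambda_B\le|B|y_{j-1}/n$. Together these clusters contribute at most $y_{j-1}$.

Let $F=F(\mathcal D_j,j-1)$. By Lemma 3.5 and (2), $c(F)\le3My_{j-1}$. For $B\in\mathcal D_j$, the edges of $Z_B$ are of three kinds.

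First, there are edges whose ends are not in a common $(j-1)$-block. Each detour has at most $M+1$ of these. By (2), they cost at most $(M+1)y_{j-1}$ in total.

Second, there are edges of $(j-1)$-blocks. They lie in $F$, and the clusters are disjoint, so they cost at most $c(F)$ in total.

Every other edge shortcuts an excursion from $B$ inside a $(j-1)$-block, and costs at most $\Lambda_B$. Charge $\Lambda_B$ to the edge $e\in F$ given by Claim 3.6. A cluster charges $e$ at most once, and only if it is a proper descendant of $A_e$. In that case $j(A_e)\ge J(B)>j$, so $A_e$ is not $j$-dense. Summing over the clusters that charge $e$ gives
$$C\sum_B\Lambda_B\le\sum_B\mathrm{len}(B,j)\le\mathrm{len}(A_e,j)\le C\Lambda_{A_e}\le C\beta c_e.$$
So edges of the third kind cost at most $\beta c(F)$.

The total is at most $(2+4M+3\beta M)y_{j-1}\le5\beta My_{j-1}$. ◀

Insert every detour at its anchor, turning each $P_i$ into a walk $W_i$. Give each visit on $W_i$ a *base*: this is $a_B$ for a visit on $Z_B$, and the visited client otherwise. A visit *belongs* to the cluster that handles its base. Anchors are distinct, so there are at most $n+n^2\le 2n^2$ visits.

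By Lemma 3.7, the visits belonging to $B$ form at most $p_0$ maximal subwalks. These use each edge of a run of $B$ at most once, together with at most $p_0+1$ other edges of $Z_B$. So their total length is at most $(2C+p_0+1)\Lambda_B$.

Cut each subwalk greedily into *pieces* of length at most $\Lambda_B$, with consecutive pieces sharing an end. Two consecutive pieces have total length more than $\Lambda_B$. Hence $B$ has at most $p_0+2(2C+p_0+1)\le p$ pieces.

We turn the pieces of $W_i$ into legs, in order. Let $Q$ be a piece belonging to $B$.

- Its start time $s$ is the first candidate time at which the vehicle can be at the start of $Q$, coming directly from the end of the previous leg, or from $u_i$ at time $s_i$.
- Its end time $t$ is $s$ if $B$ is a leaf. Otherwise it is the first candidate time that is at least $s+c(Q)+\eta\Lambda_B$.

▶ **Lemma 3.9.** *These times exist, and $t\le T^*(x)$ for the base $x$ of every visit on $Q$.*

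**Proof.** Since $T^*$ is nondecreasing along $P_i$, it suffices to consider the base $x$ of the first visit. Let $j=\ell(x)$. By Lemma 3.4(a) and (R1), we can write $T(x)=s_i+\sigma+\rho$. Here $\sigma$ is a sum of at most $2M$ distances, and $\rho\in[0,My_j]$ is a sum of regrets. We use induction along $W_i$.

If $j=0$, then $\rho=0$, so $T(x)\in\mathcal T$. All pieces so far belong to leaves, and none has caused a delay. Thus $s=t=T(x)\le T^*(x)$.

Now let $j\ge1$ and $y=y_{j-1}$. By Lemma 3.4(b) and the definition of $\mathcal T$, every time in $[T(x),T(x)+Ky]$ can be rounded up to $\mathcal T$ at a cost of at most $y/n^2$. We show that both roundings for $Q$ take place in this interval.

The times being rounded are at least $T(x)$. All pieces up to and including $Q$ belong to leaves or to $\mathcal S_1\cup\dots\cup\mathcal S_j$. As the $y_i$ grow geometrically, the delay relative to $T(x)$ consists of the following.

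- Detours contribute at most $10\beta My$, by Lemma 3.8.
- The piece $Q$ itself contributes at most $2y$, by (2).
- The terms $\eta\Lambda_B$ contribute at most $4y$, by (2) and $p\eta=1$.
- There are at most $4n^2$ roundings. By induction they contribute at most $4y$.

The sum is at most $(10\beta M+10)y\le Ky$. Hence $t\le T(x)+Ky\le T^*(x)$, by Lemma 3.4(b). ◀

By (1) and Lemma 3.9, vehicle $i$ can reach $w_i$ by time $t_i$ after its last piece.

**Finishing the proof of Theorem 3.1.** Set $\tau_B=T^*(a_B)$ for a marked non-leaf, $\tau_B=0$ for a leaf, and $\tau_B=\infty$ otherwise. Put each client $v$ into the set $X_B$ of the highest cluster $B\ni v$ with $\tau_B\le D_v$.

We claim that every $v\in X_B$ lies on a piece of $B$ whose leg ends by time $D_v$. Let $B'$ be the cluster that handles $v$. Since $\tau_{B'}\le T^*(v)\le D_v$, the cluster $B$ is $B'$ or a proper ancestor of it.

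- If $B=B'$, use the original visit to $v$. Its leg ends by $T^*(v)\le D_v$.
- Otherwise, $B$ is a marked non-leaf and $\ell(v)<J(B')\le j(B)$. So $v$ lies on $Z_B$, and the leg of that visit ends by $T^*(a_B)=\tau_B\le D_v$.

Round each $\tau_B$ up to a threshold, which changes no comparison $\tau_B\le D_v$. Associate with $B$ the task $(B,\tau,\mathcal L_B)$, where $\tau$ is the minimum of $\tau_A$ over its proper ancestors. At the root, $\tau=\infty$ and $\mathcal L_B$ consists of the input legs. For any other cluster, each run together with its detours is a sequence of consecutive pieces. It contributes one leg to $\mathcal L_B$, from the start of its first piece to the end of its last.

For this task, consider the choice in H2 with $\tau'=\min\{\tau,\tau_B\}$, the lists $\mathcal L_{B'}$ just defined, and the pieces of $B$ as own legs. These are at most $3p$ legs, and at most $4p$ direct legs fill the gaps, so the choice is enumerated.

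If $B$ is not a leaf, its pieces obey the bounds in H2.2. By the claim they collect $X_B$, so $\mathcal A$ earns at least $\pi(X_B)/\alpha$ in expectation. A leaf earns all of $\pi(X_B)$. The nodes counted in H2.2 and those counted by the children are disjoint. By induction up the tree, and then taking expectation over the hierarchy, the output has expected reward at least
$$\frac1\alpha\,\mathrm E\Big[\sum_B\pi(X_B)\Big]\ge\frac{(1-\epsilon)^3}{\alpha}\,\mathsf{opt}\ge\frac{1-3\epsilon}{\alpha}\,\mathsf{opt}.\qquad◀$$

**Proof of Lemma 3.3.** Let $\gamma=\epsilon/(4\lambda)$, $g=\lceil\gamma^{-1}\ln(2n/\epsilon)\rceil$ and $\beta=4(g+1)$. Start with the set $V$, labelled by the least power of 2 that is at least $n\Delta$. Consider a set $B$ with label $\Lambda$. If its diameter is 0, it is a leaf. If its diameter is positive but at most $\Lambda/2$, give it one child, consisting of the same set with label $\Lambda/2$.

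Otherwise, choose $a,b\in B$ with $c_{ab}>\Lambda/2$. The sets $\{v\in B:c_{av}\le\Lambda/4\}$ and $\{v\in B:c_{vb}\le\Lambda/4\}$ are disjoint, so one of them has at most $|B|/2$ nodes. Let $f(v)$ be $c_{av}$ or $c_{vb}$ accordingly. Draw $G$ with $\Pr[G=l]=\gamma(1-\gamma)^l$ for $l\ge0$, and put $i=\min\{G,g\}$. Delete the $i$-th *shell*
$$\{v\in B:\ i\Lambda/\beta<f(v)\le(i+1)\Lambda/\beta\}.$$
The nodes with smaller $f$ form the inner child, and those with larger $f$ form the outer child. Both children get label $\Lambda$. Each contains one of $a,b$, and the inner child has at most $|B|/2$ nodes. The triangle inequality gives part 3. At the end, remove all deleted nodes from all clusters. The tree has at most $n$ leaves and depth $O(n+\log\Delta)$.

If $v$ lies in a shell $l<g$, it is deleted with probability $\gamma(1-\gamma)^l$. This is at most $2\gamma$ times the probability $(1-\gamma)^{l+1}$ that it enters the inner child. If it lies in shell $g$, it is deleted with probability $(1-\gamma)^g\le\epsilon/(2n)$. A node enters an inner child at most $\lambda$ times and takes part in at most $n$ splits. So it is deleted with probability at most $2\gamma\lambda+\epsilon/2=\epsilon$. ◀

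## 4 Applications

### 4.1 General metrics

▶ **Theorem 4.1.** *Suppose that P2P orienteering with nonnegative rewards has a polytime $\alpha$-approximation, for a constant $\alpha$, on a class of metrics closed under submetrics. Then for every fixed $\epsilon>0$, $k$-vehicle deadline TSP on this class has a randomized $\big(\frac1{1-e^{-1/\alpha}}+\epsilon\big)$-approximation in time $N^{\mathrm{poly}(k,\log n)}$.*

Since $1/(1-e^{-1/2})<2.542$, the algorithm of [7] gives a ratio of $2.55$ in symmetric metrics. The algorithm of [18, Theorem 1] gives a constant ratio in asymmetric metrics. Compared with [13, Theorem 3.1], this removes both the factor 3 and the $\log\Delta$ in the exponent.

**Proof.** By Theorem 3.1, it suffices to obtain this ratio for multi-leg orienteering. The LP rounding in [13] does so. For completeness we give a short argument in the style of continuous greedy [6].

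Perform $m$ rounds. In each round, find a walk for each leg $i$ in turn by calling the P2P algorithm with rewards $\pi_v(1-1/m)^{z_v}$ on $U_i$ and zero elsewhere. Here $z_v$ counts the walks found so far that collect $v$. Finally, each leg independently picks one of its $m$ walks uniformly at random. By Bernoulli's inequality, $v$ is missed with probability at most $(1-1/m)^{z_v}$. So the expected reward is at least
$$\Phi=\sum_v\pi_v\big(1-(1-1/m)^{z_v}\big).$$

Let $\Phi_l$ be the value of $\Phi$ after round $l$. At that point, the nodes collected by the optimum have modified reward at least $\mathsf{opt}-\Phi_l$. Modified rewards only decrease, and adding a walk raises $\Phi$ by $1/m$ times its modified reward. Comparing each walk with the corresponding optimal walk gives $\Phi_l-\Phi_{l-1}\ge(\mathsf{opt}-\Phi_l)/(\alpha m)$. Therefore
$$\Phi_m\ge\Big(1-\big(1+\tfrac1{\alpha m}\big)^{-m}\Big)\mathsf{opt},$$
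and a large constant $m$ suffices. ◀

### 4.2 Minor-free and doubling metrics

▶ **Theorem 4.2.** *Fix $\epsilon>0$. Suppose that $c$ is the shortest-path metric of a given undirected graph excluding a fixed minor, or a symmetric metric of fixed doubling dimension. Several nodes may share a location. Then $k$-vehicle deadline TSP has a randomized $(1+\epsilon)$-approximation in time $N^{\mathrm{poly}(k,\log N)}$.*

We use the following embedding theorem. Given such a graph or metric with $\nu$ points and aspect ratio $\Gamma$, and given $\delta>0$, one can embed it in randomized polynomial time into a graph of treewidth $\mathrm{poly}(1/\delta,\log\nu,\log\Gamma)$. No distance decreases, and each distance grows by a factor of at most $1+\delta$ in expectation. This is due to Cohen-Addad et al. [9, Theorem 1.1] for minor-free graphs, and to Talwar [17] for doubling metrics (see [11, Theorem 2.3]).

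**Proof.** By Theorem 3.1, after rescaling $\epsilon$, it suffices to give a $(\frac1{1-\epsilon},\eta)$-approximation for $h$-leg orienteering in time $N^{\mathrm{poly}(h,1/\eta,\log N)}$. Let $\theta=\eta\Lambda/5$. All walks on the nodes of the instance may be shortcut to at most $2n$ edges.

First we make the aspect ratio $\mathrm{poly}(N/\eta)$. In a graph with $\nu$ vertices, delete the edges longer than $\Lambda$, keep the component containing the nodes, and lengthen every edge by $\theta/(2n\nu)$. In a doubling metric, move every node to the nearest point of a $\theta/(4n)$-net. Either operation changes the length of a shortcut walk by at most $\theta$.

Next, embed into a graph $H$ with $\delta=\epsilon\eta/(10h)$. The optimal walks have total length at most $2h\Lambda$, so their expected total increase is at most $\epsilon\theta$. By Markov's inequality, with probability at least $1-\epsilon$ each of them has length at most $L_i+2\theta$ in $H$.

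We may assume that a walk in $H$ uses each edge at most twice. Round the edge lengths of $H$ up to multiples of $\theta/(2|E(H)|)$. The optimal walks now have lengths at most $L_i+3\theta$, and there are only $\mathrm{poly}(N,h,1/\eta)$ possible lengths.

We solve the instance with bounds $L_i+3\theta$ exactly, by the standard dynamic program on a tree decomposition. A $u_i$-$w_i$ walk corresponds to a connected multigraph containing $u_i$ and $w_i$ whose odd-degree vertices are $\{u_i\}\triangle\{w_i\}$. Add all $2h$ end-nodes to every bag, and let $\omega$ be the resulting bag size. For each leg, record the bag vertices it uses, their degree parities, their partition into components, and the length so far. Credit the nodes at a vertex when it leaves the bag, at which point we know which legs visit it. There are $\big(\omega^{O(\omega)}\,\mathrm{poly}(N,h,1/\eta)\big)^h$ states, which gives the required running time.

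Finally, shortcut the computed walks to the nodes of the instance. Their original lengths are at most $L_i+4\theta\le L_i+\eta\Lambda$. ◀

### 4.3 Monotone-reward TSP

In *monotone-reward TSP*, the reward of a node is a non-increasing function of its visiting time, given by a value oracle. Friggstad and Swamy [13, Theorem 4.1(1)] reduce this problem to deadline TSP in polynomial time, losing a factor of $1-2\epsilon$. Their reduction only creates co-located copies of nodes, so it preserves all the metric classes above. Monotone-reward TSP therefore has, in randomized quasi-polynomial time, an approximation scheme in minor-free and doubling metrics, a $2.55$-approximation in symmetric metrics, and an $O(1)$-approximation in asymmetric metrics.
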